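# Digital Representatives in Teams of Any Size: Nash Equilibria and the Exact Price of Anarchy of Equal-Weight Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a team delegates a decision to Generative Artificial Intelligence (GenAI) representatives, each member chooses how much costly information to reveal. Chen, Huang and Luo characterized the resulting equilibria for two members with scalar preferences, equal weights and a common communication technology. Keeping their quadratic losses and complete information, we characterize all pure equilibria for any team size, preference dimension, positive weights and member-specific convex costs. The equilibrium decision is unique. With strictly convex costs, the equilibrium itself is unique, even among correlated equilibria. If members weigh issues differently, Nash uniqueness for all preferences and strictly convex costs holds exactly when their loss matrices are proportional. For $n$ equally weighted members with Euclidean losses and member-specific costs, we determine the price of anarchy exactly. It is the same in every dimension, equals $1+\sqrt2$ for two members, and is $n+O(n^{-2})$ in general. A factor of $n$ can persist as communication costs vanish.

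## 1 Introduction

GenAI systems are increasingly studied as representatives that speak for people in collective decisions [1, 9]. A representative knows only what its owner tells it, and fills the gaps with a population prior. Since communication takes effort, the accuracy of representation becomes a strategic choice.

Chen, Huang and Luo [5] formalized this choice as the *digital representative game*. Their main theorem [5, Theorem 2] treats two equally weighted members with scalar preferences and identical technologies. It lists the parameter ranges in which neither, one or both reveal information, and describes the last case by coupled best-response equations. It does not assert uniqueness, and richer teams are left to future work. With $n$ members there are $2^n$ candidate sets of revealers, so a larger team calls for a different description.

**Key Question 1.** *In a general team, who reveals information, and how much?*

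We answer this through one convex minimization in the preference space. With several issues, however, members may also disagree about which issues matter.

**Key Question 2.** *When is the equilibrium guaranteed to be unique?*

Finally, [5, Theorem 6] shows that representatives never lower the team's preference loss relative to direct participation. It gives no worst-case factor for the harm done by strategic revelation.

**Key Question 3.** *How inefficient can an equilibrium be?*

Our contributions, all for quadratic losses and complete information, are as follows.

- **Equilibrium Characterization for General Teams.** Theorem 2 describes all pure equilibria for any team size, dimension, positive weights and convex technologies. With strictly convex costs the equilibrium is unique, and a member is silent exactly when her preference lies in a certain ball. For scalar preferences, one inequality in the model's primitives decides whether she reveals.
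- **The Exact Scope of Uniqueness.** Theorem 5 allows member-specific positive definite loss matrices. The equilibrium is unique for all preferences and strictly convex costs if and only if these matrices are proportional.
- **The Exact Price of Anarchy.** For equal weights, Euclidean losses and member-specific technologies, Theorem 6 identifies the worst ratio of equilibrium loss to optimal loss, for every $n\ge2$ and every dimension. With a common technology, the worst ratio lies between $n$ and $n+O(n^{-2})$.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 studies equilibria, Section 5 their outcomes, and Section 6 some examples. Section 7 concludes. The proofs are in Appendices A–C.

## 2 Related Work

Three lines of research bear on our results.

**GenAI as a Representative.** Castro, Gao and Martin [4] model a user who trades output fidelity against communication cost. Chen, Huang and Luo [5], the work closest to ours, couple two such users through a joint decision. The game, the trigger price and the direct-participation baseline are theirs. *We extend their equilibrium theorem to general teams and quantify its efficiency loss.*

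**Strategic Averaging.** Renault and Trannoy [15, 16] study equilibria and manipulation under costless scalar average voting. Chowdhury and Kim [6] study costly influence on a policy line. Wu et al. [19] show that costless multidimensional averaging with squared Euclidean losses has a convex potential, and Li et al. [12] characterize pure equilibria of affine mechanisms. Our existence proof adds separable costs to that potential, in the sense of Monderer and Shapley [13]. Writing actions as functions of the aggregate follows Cornes and Hartley [7], and our argument for correlated equilibria adapts Neyman's [14]. *Here influence is costly, and each member can move her representative only along the segment from the prior to her own preference.*

**Price of Anarchy.** The notion originates with Koutsoupias and Papadimitriou [11]. Linearizing at an equilibrium is a standard first step [10, 17], and tight bounds are known for opinion formation [2, 3]. *We know of no earlier bound for the digital representative game. Ours rests on a sharp scalar inequality and a reduction from arbitrary dimension that loses nothing.*

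## 3 System Model

Suppose Alice, Bob and Carol plan a trip. Each has an ideal budget and pace, and briefs a personal representative. Carol may find briefing harder than the others do, and Alice's view may carry more weight. The following extension of [5] covers such teams.

**Member Preferences.** The members are $\mathcal M=\{1,\dots,n\}$, with $n\ge2$. Member $m$ has preference $\theta_m\in\mathbb R^k$, and the GenAI prior is $\mu_G\in\mathbb R^k$. Her *directional diversity* is $d_m=\theta_m-\mu_G$.

**GenAI as Digital Representatives.** If member $m$ chooses revelation level $\alpha_m\in[0,1]$, her representative's expected output is $\mu_G+\lambda_m(\alpha_m)d_m$, and she pays $c_m(\alpha_m)$. Her *technology* $(\lambda_m,c_m)$ satisfies two conditions:

- $\lambda_m$ is continuous, concave and strictly increasing, with $\lambda_m(0)=0$ and $\lambda_m(1)=1$.
- $c_m$ is finite, convex and nondecreasing on $[0,1)$, with $c_m(0)=0$ and $\lim_{\alpha\to1}c_m(\alpha)=c_m(1)=\infty$.

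We work with the *fidelity* $x_m=\lambda_m(\alpha_m)$ and its cost $g_m=c_m\circ\lambda_m^{-1}$, which has all the properties listed for $c_m$. A technology is *strict* if $g_m$ is strictly convex. This holds whenever $c_m$ is strictly convex.

**Team Decision Formation.** Given weights $w_m>0$ summing to one, the decision is

$$\theta_T=\mu_G+z(x),\qquad z(x)=\sum_m w_mx_md_m .$$

**Member's Loss.** Member $m$ minimizes

$$L_m(x)=\|d_m-z(x)\|^2+g_m(x_m).\tag{1}$$

**Definition 1 (Digital Representative Game).** The members simultaneously choose $x_m\in[0,1]$ and incur the losses (1). All parameters are commonly known.

The game in [5] has $n=2$, $k=1$, equal weights and a common differentiable technology.

## 4 Game-Theoretical Analysis

For each member we use three objects:

1. The *trigger price* $p_m=g_m'(0+)$, which is $c_m'(0)/\lambda_m'(0)$ in the differentiable case.
2. The *incentive* $q_m(z)=2w_m\langle d_m,d_m-z\rangle$.
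3. The *response* $R_m(q)=\arg\max_{t\in[0,1)}\{qt-g_m(t)\}$, a nonempty compact interval.

For a strict technology, $R_m$ is a nondecreasing function, and $R_m(q)>0$ exactly when $q>p_m$.

### 4.1 Best Response Analysis

**Proposition 1 (Best Response).** *The fidelity $x_m$ is a best response to $x_{-m}$ if and only if $x_m\in R_m(q_m(z(x)))$.*

The proof is in Appendix A. The other members enter this condition only through the team decision, so it suffices to determine that decision.

### 4.2 Nash Equilibrium

**Definition 2 (Equilibrium).** A *Nash equilibrium* (NE) is a profile $x$ in which every member plays a best response. A *correlated equilibrium* is a distribution over profiles under which no member can lower her expected loss by replacing $x_m$ with a measurable function of $x_m$.

**Equilibrium Characterization.** Define the convex function

$$\Psi(z)=\|z\|^2+\sum_m\max_{t\in[0,1)}\{q_m(z)t-g_m(t)\}.$$

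For strict technologies, also define

$$H(z)=z-\sum_m w_mR_m(q_m(z))\,d_m .$$

**Theorem 2 (Equilibria of General Teams).** *For every $n$, $k$, weights and technologies as in Section 3, the function $\Psi$ has a unique minimizer $z^*$. An NE exists, and the set of NE is*

$$\{x:\ z(x)=z^*\ \text{ and }\ x_m\in R_m(q_m(z^*))\text{ for all }m\}.$$

*Thus every NE yields the decision $\theta_T^*=\mu_G+z^*$. If all technologies are strict, the following also hold.*

1. *The point $z^*$ is the only zero of $H$. The unique NE is*
$$\alpha_m^*=\lambda_m^{-1}\big(R_m(q_m(z^*))\big),$$
*and it is also the only correlated equilibrium.*

2. *Member $m$ reveals information, meaning $\alpha_m^*>0$, if and only if*
$$\Big\|\theta_m-\frac{\mu_G+\theta_T^*}{2}\Big\|^2>\frac{\|\theta_T^*-\mu_G\|^2}{4}+\frac{p_m}{2w_m}.$$

3. *If $k=1$ and $d_m\neq0$, member $m$ reveals information if and only if*
$$d_m\,H\Big(d_m-\frac{p_m}{2w_md_m}\Big)>0 .$$

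The proof is in Appendix B.1.

All the balls in part 2 have the same center, halfway between the prior and the decision. With equal weights and a common strict technology, revelation is nondecreasing in the distance from this center. Part 3 identifies the revealers without solving for an equilibrium.

To recover the classification in [5], take their setting with a strict technology and $|d_1|\ge|d_2|$. Let $\hat x$ be member 1's best response to $x_2=0$, which is $\lambda(f_A^{-1}(2))$ in their notation.

- Nobody reveals if $d_1^2\le p$.
- The NE is $(\hat x,0)$ if $d_1^2>p$ and $d_2(d_2-d_1\hat x/2)\le p$.
- Otherwise both reveal, since $x_1=0<x_2$ would give $q_1\ge q_2>p$.

Uniqueness can fail without strictness, even in the setting of [5]. If $d_1=d_2=1$ and $g(t)=3t/4$ on $[0,1/2]$, every profile with $x_1+x_2=1/2$ is an NE.

**Equilibrium Properties.** We call $\lambda(\alpha)=\alpha$, $c(\alpha)=-\beta\ln(1-\alpha)$ with $\beta>0$ the *logarithmic technology*. It is the one used numerically in [5]. Write $\bar d=\frac1n\sum_m d_m$.

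**Proposition 3 (Explicit Solution).** *Assume $k=1$, equal weights and a common logarithmic technology. Let $S$ be the set of revealers, given by Theorem 2(3), and let $\ell$ of them have $d_m<0$. Then $z^*$ is the $(\ell+1)$-th smallest eigenvalue of*

$$\begin{pmatrix}\frac1n\sum_{m\in S}d_m&\sqrt{\beta/2}\,\mathbf 1^{\top}\\ \sqrt{\beta/2}\,\mathbf 1&\operatorname{diag}(d_m)_{m\in S}\end{pmatrix}.$$

*If $n=2$ and both members reveal, then*

$$z^*=\begin{cases}\bar d,&d_1d_2<0,\\ \bar d-\operatorname{sgn}(\bar d)\sqrt{(d_1-d_2)^2/4+\beta},&d_1d_2>0.\end{cases}$$

The proof is in Appendix B.2. The next result extends the competition and free-riding effects of [5] to any team size.

**Proposition 4 (Effect of Diversity).** *Assume $k=1$ and strict technologies. Increase $|d_j|>0$, keeping the sign of $d_j$ and all other parameters fixed. Then member $j$ and all members on the opposite side of the prior reveal weakly more. All other members on $j$'s side reveal weakly less.*

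The proof is in Appendix B.3. We now let members weigh issues differently.

**Theorem 5 (Scope of Uniqueness).** *Fix $n$, $k$, the weights and symmetric positive definite matrices $A_1,\dots,A_n$. Replace the first term of (1) by $\langle A_m(d_m-z),d_m-z\rangle$. The NE is unique for all preferences and all strict technologies if and only if the $A_m$ are positive multiples of one another. Otherwise, some such instance has two NE with different team decisions.*

The proof is in Appendix B.4. Arbitrarily small disagreement about the relative importance of issues can therefore make the decision indeterminate.

## 5 Equilibrium Outcomes of Digital Representatives

Throughout this section the weights are $w_m=1/n$ and the losses are those in (1).

### 5.1 Baseline

The team preference loss is $e_T=\sum_m\|\theta_m-\theta_T\|^2$, and the team total loss is $L_T=\sum_mL_m$. A star denotes the value at an NE.

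We use two benchmarks. Under *direct participation* [5], each member pays $C$ and the decision is the mean preference, so

$$e_T^B=\sum_m\|d_m-\bar d\|^2,\qquad L_T^B=e_T^B+nC.$$

Under *coordinated revelation*, the team uses its representatives optimally and incurs $L_T^O=\min_yL_T(y)$. The *price of anarchy* is the least $\rho$ such that $L_T^*\le\rho L_T^O$ at every NE of every instance.

### 5.2 Outcome Comparison

Let $\rho_n$ be the solution in $(n,\infty)$ of

$$\rho=n+\frac{1}{n(\rho-1)-1/\rho}.\tag{2}$$

On $[n,\infty)$ the right side is decreasing and exceeds $n$. Hence $\rho_n$ exists, is unique, and satisfies $n<\rho_n<n+n/(n^3-n^2-1)$. For two members, $\rho_2=1+\sqrt2$.

**Theorem 6 (Exact Price of Anarchy).** *Let $n\ge2$ and $k\ge1$, with equal weights and arbitrary member-specific technologies as in Section 3.*

1. *Every NE satisfies $L_T^*\le\rho_nL_T^O$. No smaller constant works, even for scalar preferences and strict, continuously differentiable technologies.*
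2. *If $\mu_G$ lies in the convex hull of the preferences, every NE satisfies $L_T^*\le n\,e_T^B$, and equality can occur. In this case $L_T^*\le L_T^B$ whenever $C\ge\frac{n-1}{n}e_T^B$.*
3. *There are scalar instances with a common logarithmic technology and $\beta\to0$ along which $e_T^*=n\,e_T^B$ and $L_T^*/L_T^O\to n$.*

The proof is in Appendix C.

First, additional issues do not increase the worst-case inefficiency. Second, when the prior lies among the preferences, part 2 gives a sufficient condition for delegation that requires no knowledge of the technologies. The exact threshold in [5, Theorem 6] depends on the equilibrium fidelities and costs.

Finally, cheap communication does not restore efficiency. In part 3, all members lie on one side of the prior. The most moderate member stays silent, and her representative's pull toward the prior places the decision exactly at her own preference.

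## 6 Numerical Results

The following values are evaluated from the formulas above. The examples use equal weights and a common logarithmic technology.

### 6.1 Equilibrium Results

Let $d=(34,10,-5)$ and $\beta=80/3$. At $z=10$ the incentives are $(544,0,50)$ and the responses are $(97/102,\,0,\,7/15)$. These responses reproduce $z=10$, so they form the unique NE.

**Observation 1.** *Member 2 is farther from the prior than member 3, yet reveals less. The ordering by diversity in [5, Proposition 5] does not extend to three members.*

### 6.2 Outcome Comparison Results

| $\beta$ | $\alpha^*$ for $d=(3,2)$ | $\bar d-z^*$ | $\alpha^*$ for $d=(3,-2)$ | $\bar d-z^*$ |
|---|---|---|---|---|
| 1 | (0.794, 0.191) | 1.118 | (0.867, 0.800) | 0 |
| 0.1 | (0.969, 0.454) | 0.592 | (0.987, 0.980) | 0 |
| 0.01 | (0.997, 0.495) | 0.510 | (0.999, 0.998) | 0 |

**Observation 2.** *For these values of $\beta$, the conflicting pair reaches the baseline decision exactly. The aligned pair's gap tends to $1/2$ as $\beta\to0$.*

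Equation (2) gives $\rho_n\approx2.414,\ 3.162,\ 4.083,\ 10.011$ for $n=2,3,4,10$.

## 7 Conclusion

We characterized the pure equilibria of the digital representative game for general teams and identified which quadratic losses guarantee uniqueness. For equal weights, Euclidean losses and member-specific technologies, the price of anarchy is exactly $\rho_n$. With a common technology we only place it in $[n,\rho_n]$. Its exact value in that case, and the price of anarchy under unequal weights, remain open.

## Appendix A: Proof of Proposition 1

The choice $x_m=1$ has infinite loss, so it satisfies neither condition. For $x_m,t<1$, expanding the square gives

$$\begin{aligned}L_m(t,x_{-m})-L_m(x)={}&g_m(t)-g_m(x_m)-q_m(z(x))(t-x_m)\\&+w_m^2\|d_m\|^2(t-x_m)^2.\end{aligned}\tag{3}$$

The condition $x_m\in R_m(q_m(z(x)))$ says that

$$g_m(t)-g_m(x_m)\ge q_m(z(x))(t-x_m)\quad\text{for all }t.\tag{4}$$

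This makes (3) nonnegative. Conversely, let $x_m$ be a best response. Apply (3) at $x_m+\varepsilon(t-x_m)$ and bound the cost increment by $\varepsilon(g_m(t)-g_m(x_m))$, using convexity. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives (4). ∎

## Appendix B: Proofs for Section 4.2

### B.1 Proof of Theorem 2

*Existence.* Let

$$\Phi(x)=\|z(x)\|^2+\sum_m\big(g_m(x_m)-2w_m\|d_m\|^2x_m\big).$$

On $[0,1)^n$, the difference $L_m-\Phi$ does not depend on $x_m$. The function $\Phi$ is lower semicontinuous on $[0,1]^n$ and finite exactly on $[0,1)^n$. It therefore has a minimizer there, which is an NE.

*The decision.* Let $x^*$ be any NE and put $\zeta=z(x^*)$. By Proposition 1, $x_m^*$ attains the $m$-th maximum in $\Psi(\zeta)$. Using $t=x_m^*$ in $\Psi(z)$ gives

$$\Psi(z)-\Psi(\zeta)\ge\|z\|^2-\|\zeta\|^2-2\langle\zeta,z-\zeta\rangle=\|z-\zeta\|^2 .$$

So $\zeta$ is the unique minimizer $z^*$. The description of the set of NE now follows from Proposition 1.

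*Part 1.* Strictness makes each $R_m$ single-valued, so the NE $x^*$ is unique and $H(z^*)=0$. If $H(z)=0$, the profile $x_m=R_m(q_m(z))$ satisfies $z(x)=z$. It is then an NE, so $z=z^*$.

Let $x$ be drawn from a correlated equilibrium. Expected costs are finite, because deviating to $0$ gives a bounded loss. Consider the deviation $x_m\mapsto x_m+\varepsilon(x_m^*-x_m)$. Taking expectations in the argument of Appendix A yields

$$\mathbb E[g_m(x_m)-g_m(x_m^*)]\le\mathbb E[q_m(z(x))(x_m-x_m^*)].$$

Put $D_m=g_m(x_m)-g_m(x_m^*)-q_m(z^*)(x_m-x_m^*)$. By (4) and strictness, $D_m\ge0$, with equality only at $x_m=x_m^*$. Summing over members,

$$\sum_m\mathbb E D_m\le\mathbb E\sum_m\big(q_m(z(x))-q_m(z^*)\big)(x_m-x_m^*)=-2\,\mathbb E\|z(x)-z^*\|^2\le0 .$$

Hence $x=x^*$ almost surely.

*Part 2.* Member $m$ reveals exactly when $q_m(z^*)>p_m$. Now use

$$q_m(z)=2w_m\big(\|d_m-z/2\|^2-\|z\|^2/4\big).$$

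*Part 3.* For either sign of $d_j$, the map $z\mapsto d_jR_j(q_j(z))$ is nonincreasing. So $H$ is strictly increasing, and $H(\tau)$ has the sign of $\tau-z^*$. For $\tau=d_m-p_m/(2w_md_m)$ we have $q_m(z^*)-p_m=2w_md_m(\tau-z^*)$, which proves the claim. ∎

### B.2 Proof of Proposition 3

For $m\in S$ we have $x_m^*=1-\beta/q_m(z^*)$, and $d_m-z^*$ has the sign of $d_m$. Thus $H(z^*)=0$ reads

$$\frac1n\sum_{m\in S}d_m-z^*-\frac\beta2\sum_{m\in S}\frac1{d_m-z^*}=0.\tag{5}$$

Subtract $z^*I$ from the matrix in the statement. Its lower diagonal block is then invertible with exactly $\ell$ negative entries. By (5), the Schur complement of that block is zero. By Sylvester's law of inertia, the shifted matrix has exactly $\ell$ negative eigenvalues and one zero eigenvalue.

For $n=2$ with both members revealing, put $u_m=d_m-z^*$ and $\bar u=\bar d-z^*$. Then (5) becomes $\bar u=\beta\bar u/(u_1u_2)$. If $d_1d_2<0$, then $u_1u_2<0$, which forces $\bar u=0$. Otherwise $\bar u$ has the sign of $\bar d$, and $\beta=u_1u_2=\bar u^2-(d_1-d_2)^2/4$. ∎

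### B.3 Proof of Proposition 4

By symmetry, let $d_j$ change to $\tilde d_j>d_j>0$. Write $x,z$ for the old equilibrium quantities and use tildes for the new game.

At any $\zeta$ with $R_j(q_j(\zeta))>0$ we have $d_j>\zeta$, so $\tilde q_j(\zeta)>q_j(\zeta)$. Hence $\tilde H\le H$ everywhere and $\tilde z\ge z$. For $m\ne j$, the claims follow because $q_m$ decreases in $z$ when $d_m>0$ and increases when $d_m<0$. In particular, $\tilde x_md_m\le x_md_m$.

Suppose $\tilde x_j<x_j$. Then

$$\tilde z-z\le w_j(\tilde x_j\tilde d_j-x_jd_j)\le\tilde d_j-d_j .$$

So $\tilde d_j-\tilde z\ge d_j-z>0$ and $\tilde q_j(\tilde z)>q_j(z)$. This contradicts the monotonicity of $R_j$. ∎

### B.4 Proof of Theorem 5

If $A_m=\gamma_mA$ for all $m$, divide $L_m$ by $\gamma_m$ and change coordinates by $A^{1/2}$. Theorem 2 then applies.

Suppose instead that $A_1$ and $A_2$ are not proportional. Proposition 1 holds, with the same proof, for $q_m(z)=2w_m\langle A_md_m,d_m-z\rangle$. Since $A_2^{-1}A_1$ is not scalar, there is a vector $d$ for which $A_1d$ and $A_2d$ are linearly independent. Put

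$$v=\langle A_1d,d\rangle A_2d-\langle A_2d,d\rangle A_1d\neq0 .$$

Take $d_1=d$, $d_2=d-\varepsilon v$, and $d_m=0$ for $m>2$. For $i,j\in\{1,2\}$, let $J_{ij}=\langle A_id_i,d_j\rangle$. For small $\varepsilon>0$, all $J_{ij}$ are positive and

$$J_{11}J_{22}-J_{12}J_{21}=-\varepsilon\|v\|^2+O(\varepsilon^2)<0 .$$

We can therefore choose $\xi_1,\xi_2\in(0,1)$ with

$$\frac{J_{11}}{J_{12}}<\frac{w_2\xi_2}{w_1\xi_1}<\frac{J_{21}}{J_{22}} .$$

Set $z^{(i)}=w_i\xi_id_i$ and $Q_i=q_i(z^{(i)})>0$. The last display gives $q_i(z^{(3-i)})<Q_i$ for $i=1,2$. In particular, $z^{(1)}\ne z^{(2)}$.

Let $\lambda_i$ be the identity and

$$g_i(t)=\Big(Q_i-\frac{\eta}{1-\xi_i}\Big)t-\eta\ln(1-t).$$

For small $\eta>0$ this technology is strict, $g_i'(\xi_i)=Q_i$, and $g_i'(0)>q_i(z^{(3-i)})$. Give the other members any strict technologies. By Proposition 1, both $(\xi_1,0,0,\dots)$ and $(0,\xi_2,0,\dots)$ are NE. ∎

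## Appendix C: Proof of Theorem 6

Write $\rho=\rho_n$, $V=e_T^B$ and $t^\pm=\max(\pm t,0)$. For arbitrary $x,y\in[0,1]^n$, let $z=z(x)$ and define

$$u_m=d_m-z,\qquad \pi_m=\langle d_m,u_m\rangle,\qquad a_m=(y_m-x_m)^+,\qquad s_m=(x_m-y_m)^+,$$

$$\bar u=\bar d-z=\frac1n\sum_m(1-x_m)d_m,\qquad r=\bar d-z(y)=\frac1n\sum_m(1-y_m)d_m .$$

Then $q_m(z)=2\pi_m/n$, and

$$e_T(x)=\sum_m\|u_m\|^2=V+n\|\bar u\|^2,\qquad e_T(y)=V+n\|r\|^2 .$$

The upper bound will follow from the nonnegativity of

$$F=(\rho-1)V+\rho n\|r\|^2-n\|\bar u\|^2+\frac2n\sum_m\pi_m^+(\rho a_m-s_m).$$

We need two elementary facts. First, if vectors $f_1,\dots,f_n$ sum to zero, Cauchy–Schwarz gives $\|f_m\|^2\le(n-1)\sum_{j\ne m}\|f_j\|^2$. This yields Samuelson's inequality [18]:

$$\|f_m\|^2\le\frac{n-1}{n}\sum_j\|f_j\|^2.\tag{6}$$

Second, set $\omega_m=\rho-1$ for $1<m<n$, and $\omega_n=\rho-1-1/(\rho n)>0$. Equation (2) says that $1/(n\omega_n)=\rho-n$. Therefore

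$$\sum_{m=2}^n\frac1{\omega_m}=\frac{n-1}{\rho-1}+\frac{1}{\rho n(\rho-1)\omega_n}=\frac{n-1}{\rho-1}+\frac{\rho-n}{\rho(\rho-1)}=\frac n\rho .\tag{7}$$

### C.1 Scalar Inequalities

The next two lemmas do not assume that $x$ is an equilibrium. This matters because we will apply them to a projection of the game.

**Lemma 7.** *If $k=1$ and $d_{\min}\le0\le d_{\max}$, then every $x\in[0,1]^n$ satisfies*

$$n\bar u^2+\frac2n\sum_mx_m\pi_m^+\le(n-1)V .$$

*Proof.* Put $M=\sqrt{(n-1)V/n}$, $P=\frac1n\sum d_m^+$ and $N=\frac1n\sum d_m^-$, so that $\bar d=P-N$. By (6), both $d_{\max}-\bar d$ and $\bar d-d_{\min}$ are at most $M$. These are the values of the convex function $t\mapsto\frac1n\sum|d_m-t|$ at the endpoints of $[d_{\min},d_{\max}]$. Evaluating it at $0$ gives $P+N\le M$.

Let $X=\frac1n\sum x_md_m^+\in[0,P]$ and $Y=\frac1n\sum x_md_m^-\in[0,N]$. Then $z=X-Y\in[d_{\min},d_{\max}]$, and

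$$\pi_m^+\le d_m^+(d_{\max}-z)+d_m^-(z-d_{\min}).$$

The left side of the lemma is therefore at most

$$G(X,Y)=n(\bar d-X+Y)^2+2X(d_{\max}-X+Y)+2Y(X-Y-d_{\min}).$$

The quadratic part of $G$ is $(n-2)(X-Y)^2$. So $G$ is convex and attains its maximum over $[0,P]\times[0,N]$ at a corner. Using $-N\le\bar d\le P$, we get

$$\begin{aligned}G(0,0)&=n(P-N)^2,& G(P,N)&\le2(P+N)M,\\ G(P,0)&\le nN^2+2PM,& G(0,N)&\le nP^2+2NM.\end{aligned}$$

Since $n\ge2$ and $P+N\le M$, each of these is at most $nM^2=(n-1)V$. ∎

**Lemma 8.** *If $k=1$, then $F\ge0$ for all $d\in\mathbb R^n$ and all $x,y\in[0,1]^n$.*

*Proof.* If $d_{\min}\le0\le d_{\max}$, Lemma 7 and $s_m\le x_m$ give $F\ge(\rho-n)V\ge0$.

Otherwise, after a sign change and relabeling, $0<d_1\le\dots\le d_n$. Then $u_1\le\dots\le u_n$ and $u_n\ge\bar u\ge0$. Let $b_m=1-\max(x_m,y_m)$, and define the nonnegative numbers

$$\mathsf a=\frac1n\sum a_md_m,\qquad \mathsf b=\frac1n\sum b_md_m,\qquad \mathsf s=\frac1n\sum s_md_m .$$

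They satisfy $\bar u=\mathsf a+\mathsf b$ and $r=\mathsf s+\mathsf b$. Put $K=\max(\rho u_1^+,u_n)$. Since $d_mu_1^+\le\pi_m^+\le d_mu_n$,

$$\frac2n\sum_m\pi_m^+(\rho a_m-s_m)\ge2\rho u_1^+(\bar u-\mathsf b)-2u_n\mathsf s\ge2\rho u_1\bar u-2Kr .$$

Completing the square gives

$$\rho nr^2-2Kr\ge-\frac{K^2}{\rho n}\ge-\frac\rho nu_1^2-\frac{u_n^2}{\rho n}.$$

Let $\Sigma=\sum_{m\ge2}u_m$. From $V=\sum u_m^2-n\bar u^2$ and $n\bar u=\Sigma+u_1$, we obtain

$$(\rho-1)V-n\bar u^2+2\rho u_1\bar u=(\rho-1)\sum_mu_m^2-\frac\rho n(\Sigma^2-u_1^2).$$

The last three displays together yield

$$F\ge(\rho-1)u_1^2+\sum_{m\ge2}\omega_mu_m^2-\frac\rho n\Sigma^2 .$$

By Cauchy–Schwarz and (7), $\Sigma^2\le\frac n\rho\sum_{m\ge2}\omega_mu_m^2$. Hence $F\ge0$. ∎

### C.2 The Orthogonal Directions

**Lemma 9.** *Let $v_1,\dots,v_n$ be vectors with mean $\bar v$. Suppose $\sum t_mv_m=0$ for some nonzero $t\in[0,1]^n$. Put $W=\sum\|v_m-\bar v\|^2$ and $\sigma_m=\langle v_m,v_m-\bar v\rangle$. Then for every $\gamma\ge n$,*

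$$\frac2n\sum_m\big(\gamma t_m\sigma_m^-+\sigma_m^+\big)\le(\gamma-1)W .$$

*Proof.* Let $f_m=v_m-\bar v$ and $T=\sum t_m$. The hypothesis gives $-\bar v=\sum t_mf_m/T$. By convexity and (6),

$$T\|\bar v\|^2\le W,\qquad \|\bar v\|^2\le\max_m\|f_m\|^2\le\frac{n-1}{n}W .$$

Also $\sigma_m=\|f_m\|^2+\langle\bar v,f_m\rangle$. Hence $\sum\sigma_m=W$ and $\sigma_m^-\le\|\bar v\|^2/4$.

If $n=2$, then $\|\bar v\|\le\|f_1\|=\|f_2\|$, so both $\sigma_m$ are nonnegative. The left side equals $W$, and the claim follows.

If $n\ge3$, the bounds above give

$$\sum t_m\sigma_m^-\le\frac W4,\qquad \sum\sigma_m^+=W+\sum\sigma_m^-\le\frac{n+3}{4}W .$$

The left side is thus at most $(\gamma+n+3)W/(2n)$. This is at most $(\gamma-1)W$, because $(2n-1)\gamma\ge(2n-1)n\ge3n+3$. ∎

### C.3 Upper Bounds

Let $x$ be an NE and let $y\in[0,1)^n$. Write $q_m=q_m(z)$. By (4) and the monotonicity of $g_m$:

- if $y_m\le x_m$, then $g_m(x_m)\le g_m(y_m)+q_m^+s_m$;
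- if $y_m\ge x_m$, then $g_m(x_m)\le g_m(y_m)-q_m^+a_m$.

Since $g_m\ge0$ and $\rho\ge1$, both cases give $g_m(x_m)\le\rho g_m(y_m)+q_m^+(s_m-\rho a_m)$. Consequently

$$\rho L_T(y)-L_T(x)\ge F.\tag{8}$$

Choose a unit vector $\nu$ with $\bar u\in\mathbb R\nu$, and write $d_m=d_m'\nu+v_m$ with $v_m\perp\nu$. Primes denote the quantities of the scalar instance $d'$ with the same $x$ and $y$.

Put $t_m=1-x_m>0$. Since $\bar u$ has no component orthogonal to $\nu$, we have $\sum t_mv_m=0$, and the orthogonal component of $z$ is $\bar v$. In the notation of Lemma 9,

$$V=V'+W,\qquad \|\bar u\|^2=(\bar u')^2,\qquad \|r\|^2\ge(r')^2,\qquad \pi_m=\pi_m'+\sigma_m .$$

In particular, $(\pi_m')^+-\sigma_m^-\le\pi_m^+\le(\pi_m')^++\sigma_m^+$. Using $a_m\le t_m$ and $s_m\le1$,

$$F\ge F'+(\rho-1)W-\frac2n\sum_m\big(\rho t_m\sigma_m^-+\sigma_m^+\big).$$

This is nonnegative by Lemma 8 and by Lemma 9 with $\gamma=\rho$. Together with (8), this proves the bound in part 1.

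For part 2, zero lies in the convex hull of the $d_m$, so Lemma 7 applies to $d'$. Taking $t=0$ in (4) gives $g_m(x_m)\le\frac2nx_m\pi_m^+$. By Lemma 7 and Lemma 9 with $\gamma=n$,

$$\begin{aligned}L_T(x)&\le V+n(\bar u')^2+\frac2n\sum x_m(\pi_m')^++\frac2n\sum\sigma_m^+\\&\le V+(n-1)V'+(n-1)W=nV .\end{aligned}$$

The statement about $C$ follows from $L_T^B=V+nC$.

### C.4 Lower Bounds

All the instances below are scalar, so they embed in every dimension. Each $\lambda_m$ is the identity.

*Sharpness in part 1.* For small $\eta>0$, set

$$u_1=0,\qquad u_m=\frac1{\omega_m}\ \ (m\ge2),\qquad z=\frac{(1-\eta)\Sigma}{1+(n-1)\eta},\qquad d_m=z+u_m,$$

where $\Sigma=\sum u_m=n/\rho$ by (7). The profile $x=(0,1-\eta,\dots,1-\eta)$ satisfies $z(x)=z$. Its incentives are $q_1=0$ and $q_m=2d_mu_m/n>0$ for $m\ge2$.

Let $s=u_n/(\rho d_n)$, which tends to a number in $(0,1)$ as $\eta\to0$. Define

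$$g_1(t)=-\eta\ln(1-t),\qquad g_m(t)=-\eta q_m\ln(1-t)\quad(1<m<n),$$

$$g_n(t)=\frac{q_n-\eta}{(1+\eta)(s-\eta)^\eta}\big((t-1+s)^+\big)^{1+\eta}-\eta^2\ln(1-t).$$

For small $\eta$, these costs are strictly convex and continuously differentiable. They satisfy $g_m'(1-\eta)=q_m$ for $m\ge2$, so $x$ is the unique NE.

Compare $x$ with $y=(1-\eta,\dots,1-\eta,1-s)$. As $\eta\to0$, every communication cost at $x$ or $y$ vanishes except $g_n(x_n)=q_ns+o(1)$. Also $r=u_n/(\rho n)+o(1)$. Therefore

$$L_T(x)\to\sum u_m^2+\frac{2u_n^2}{\rho n},\qquad L_T(y)\to\sum u_m^2-\frac{\Sigma^2}{n}+\frac{u_n^2}{\rho^2n}.$$

Both limits are positive, and

$$\rho L_T(y)-L_T(x)\to\sum_{m\ge2}\omega_mu_m^2-\frac\rho n\Sigma^2=\Sigma-\Sigma=0 .$$

Since $L_T^O\le L_T(y)$, no constant below $\rho$ works.

*Equality in part 2.* Take $d=(0,1,\dots,1)$ and trigger prices at least $2/n$. Then $x=0$ is an NE, and $L_T^*=n-1=nV$.

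*Part 3.* Let $z=(n-1)(1-\eta)$, $d=(z,n,\dots,n)$ and $\beta=2\eta(n-z)$. The profile $x=(0,1-\eta,\dots,1-\eta)$ has $z(x)=z$, with $q_1=0$ and $q_m=\beta/\eta$ for $m\ge2$. It is therefore the unique NE, and

$$e_T^*=(n-1)(n-z)^2=nV .$$

As $\eta\to0$, we have $\beta\to0$ and $V\to(n-1)/n$, and the equilibrium communication costs vanish. Finally,

$$V\le L_T^O\le L_T(1-\eta,\dots,1-\eta)=V+o(1).$$

Hence $L_T^*/L_T^O\to n$. ∎
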